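\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Note on the Convergence Time of Consensus Propagation\\ on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus Propagation is Gaussian Belief Propagation applied to distributed averaging. Moallemi and Van Roy bounded its convergence time on regular graphs, showed that it is quadratically faster than diffusion on the cycle, and left general graphs open. We give an explicit formula for its convergence time from the worst initialization, correct within absolute constant factors on every connected graph that is not a tree. The gain over diffusion is governed by the average degree $\bar d$. On graphs of bounded degree, in root mean square error, the gain is unbounded if and only if $\bar d\to2$. For the standard initialization we find the time needed to reach accuracy $\epsilon\to0$, including the leading constant, on every non-regular graph with $\bar d>2$. We also show that the speedup conjectured for tori does not occur.
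\end{abstract}

\section{Introduction}
In the distributed averaging problem each node of a network holds a number, and all nodes must learn the mean by communicating with their neighbors. This is the basic communication step of decentralized learning. It is also a natural test of how much Belief Propagation gains over simpler local iterations on a graph with cycles.

\subsection{Formulation}
Let $\G$ be a simple connected graph on $n$ nodes. We assume throughout that $\G$ contains a cycle, since on a tree Belief Propagation terminates after finitely many steps. Write $d=(d_i)$ for the vector of degrees, and $\delta,\bar d,\Delta$ for their minimum, average and maximum. Set
\[
v=\bar d-2\ge0 .
\]
Let $A$ be the adjacency matrix, $D=\mathrm{diag}(d)$, and $L=D-A$ the Laplacian. Its smallest positive eigenvalue is $\lambda$ and its pseudoinverse is $L^+$. We use the normalized inner product $\langle f,g\rangle=\frac1n\sum_if_ig_i$ and its norm $\|\cdot\|$. Given data $y\in[0,1]^n$ with mean $\bar y$, an estimate $x$ is \emph{$\epsilon$-accurate} if $\|x-\bar y\one\|\le\epsilon$.

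Repeated local averaging is a diffusion, and on graphs of bounded degree its time scale is $1/\lambda$; see Boyd et al.~\cite{BGPS}. Moallemi and Van Roy~\cite{MVR} proposed instead to run Gaussian Belief Propagation on the Laplacian regularized least squares problem
\[
x^\beta=\arg\min_x\ \sum_i(x_i-y_i)^2+\beta\sum_{\{i,j\}:\,i\sim j}(x_i-x_j)^2 .
\]
They named this algorithm Consensus Propagation (CP) and proved that it converges to $x^\beta$. We have $x^\beta=Hy$ with $H=(I+\beta L)^{-1}$. Expanding in eigenvectors of $L$ gives
\begin{equation}\label{eq:bias}
\frac{\tau}{\beta+1/\lambda}\le\max_{y\in[0,1]^n}\|x^\beta-\bar y\one\|\le\frac\tau\beta,
\qquad\text{where}\quad \tau=\max_{y\in[0,1]^n}\|L^+y\|\le\frac1{2\lambda}.
\end{equation}
Thus accuracy of the limit requires a large $\beta$, and the question is how many iterations this costs.

For regular graphs, \cite{MVR} gives the bound $O((\tau^\star/\epsilon)\log(\tau^\star/\epsilon))$, where $\tau^\star$ is the Ces\`aro mixing time of the non-backtracking walk. On the cycle $\tau^\star=O(n)$, whereas diffusion needs order $n^2$ steps. The extension to non-regular graphs was left open there. For the $k$-dimensional torus, the time scale $n^{(2k-1)/k^2}$ was conjectured in place of the diffusive $n^{2/k}$.

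The general theory of Gaussian Belief Propagation and min-sum \cite{WF,MJW,MVR2} covers all graphs, but it gives rates of the same kind as for the Jacobi iteration and does not detect a speedup. Rebeschini and Tatikonda~\cite{RT19} expressed the error of min-sum for Laplacian systems through random walks on computation trees, and made it explicit for regular graphs. In~\cite{RT17} they obtained acceleration with a different algorithm, min-sum splitting. Berthier et al.~\cite{BBG} analyzed message passing for averaging on regular graphs as a polynomial iteration.

\subsection{Algorithm and the results}
We analyze CP with unit edge weights, as in the convergence time analysis of~\cite{MVR}, under two kinds of initialization.

In Section~\ref{sec:cp} the initial messages are arbitrary, as they are when the data change while the algorithm runs. Theorem~\ref{thm:sharp} determines the convergence time in the maximum norm within absolute constants, for every $\G$ and $\beta$. Theorem~\ref{thm:avg} shows that any fixed accuracy is reached after
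\[
O\left(\frac{\bar d-2}{\lambda}+\frac1{\sqrt\lambda}+1\right)
\]
iterations, whatever the maximum degree. It also shows that on graphs of bounded degree CP beats the Jacobi iteration by an unbounded factor exactly when $\bar d\to2$.

In Section~\ref{sec:std} we use the initialization of~\cite{MVR}. Theorem~\ref{thm:exact} shows that on every non-regular graph with $\bar d>2$, the number of iterations under the best choice of $\beta$ is asymptotic to $(\bar d-2)\tau\epsilon^{-1}\log(1/\epsilon)$. Theorem~\ref{thm:slow} gives diffusive lower bounds at fixed accuracy. Section~\ref{sec:ex} applies these results to examples, and shows that the time on the torus is $\Theta(n^{2/k})$ for all $k\ge2$.

Our proofs follow a killed random walk on the computation tree, in the spirit of \cite{WF,MJW,RT19}. The algorithm has converged once the tree is deeper than this walk travels. On a tree, the distance from the root has drift equal to the current degree minus two. The expected depth can therefore be computed on $\G$ itself, up to a small term from the root. The related formula for the speed of simple random walk on unimodular trees is known; see H\"aggstr\"om~\cite{Hag} and Aldous and Lyons~\cite{AL}.

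\section{CP Algorithm}\label{sec:cp}
Each directed edge $ij$, from $i$ to $j$, carries a precision $K_{ij}$ and a mean $\mu_{ij}$.

\medskip\noindent\rule{\linewidth}{1pt}

\noindent CONSENSUS PROPAGATION (CP)

\vspace{-0.07in}\noindent\rule{\linewidth}{1pt}
\begin{enumerate}
\item Initialization: data $y\in[0,1]^n$, parameter $\beta>0$, messages $K^0_{ij}\ge0$ and $\mu^0_{ij}\in[0,1]$.
\item For $t=1,2,\ldots$ and each directed edge $ij$, put $a^t_{ij}=1+\sum_{u\sim i,\,u\ne j}K^{t-1}_{ui}$ and
\begin{equation}\label{eq:update}
\frac1{K^t_{ij}}=\frac1{a^t_{ij}}+\frac1\beta,\qquad
\mu^t_{ij}=\frac1{a^t_{ij}}\Big(y_i+\sum_{u\sim i,\,u\ne j}K^{t-1}_{ui}\mu^{t-1}_{ui}\Big).
\end{equation}
\item The estimate at time $t$ is $x^t_i=\big(y_i+\sum_{u\sim i}K^t_{ui}\mu^t_{ui}\big)\big/\big(1+\sum_{u\sim i}K^t_{ui}\big)$.
\end{enumerate}
\noindent\rule{\linewidth}{1pt}\medskip

In this section $\beta<\infty$. For $t\ge1$, let $e_i(t)$ be the supremum of $|x^t_i-x^\beta_i|$ over all data and initial messages. Let
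\[
g_i=\lim_{t\to\infty}\Big(1+\sum_{u\sim i}K^t_{ui}\Big)^{-1},
\]
computed from $K^0=0$, be the variance estimate of Belief Propagation. Define
\begin{equation}\label{eq:ell}
\ell_i=\beta\big((Hd)_i-2+2g_i\big),\qquad \Lambda=\max_i\ell_i .
\end{equation}

\begin{theorem}\label{thm:sharp}
For every $\G$ and $\beta$ we have $\Lambda>0$ and $0<g_i\le\beta^{-1/2}$. Moreover,
\[
\max_ie_i(t)\le2^{-\lfloor t/\lceil6\Lambda\rceil\rfloor}\quad\text{for all }t\ge1,
\qquad
\max_ie_i(t)>\frac12\quad\text{for }1\le t<\frac\Lambda2-1 .
\]
\end{theorem}

To compare this with~\cite{MVR}, note that $H$ is stochastic, so $\Lambda\le(\Delta-2)\beta+2\sqrt\beta$. Take $\beta=1/(\epsilon\lambda)$ and use (\ref{eq:bias}). On the cycle, CP is then $\epsilon$-accurate after $O(n\epsilon^{-1/2}\log(1/\epsilon))$ iterations from any initialization. This improves the factor $\epsilon^{-1}$ in their bound.

We need two lemmas. Fix a node $i$. The universal cover rooted at $i$ is the infinite tree whose vertices $z$ are the non-backtracking walks from $i$. Write $|z|$ for the depth of $z$, $\pi(z)$ for its endpoint in $\G$, and $z^-$ for its parent. Let $[z]$ be the directed edge from $\pi(z)$ to $\pi(z^-)$. Seen from a vertex $z$, this tree is the universal cover rooted at $\pi(z)$.

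Let $Z_s$ be the continuous time walk on the tree which starts at the root and crosses each incident edge at rate one. Denote its generator by $\A$. The projection $X_s=\pi(Z_s)$ has generator $-L$. Let $\zeta$ be an independent exponential time with mean $\beta$, so that $(Hy)_i=\E_i\,y(X_\zeta)$. Finally, let $\theta_t$ be the first time that $|Z_s|=t$, and put
\[
p_i(t)=\pr_i(\theta_t<\zeta).
\]

\begin{lemma}\label{lem:walk}
Fix $t\ge1$. Define $f$ on the ball $\{|z|\le t\}$ by $f(\mathrm{root})=x_i^t$ and
\begin{equation}\label{eq:f}
f(z)=\Big(1-\frac{K^s_{[z]}}\beta\Big)f(z^-)+\frac{K^s_{[z]}}\beta\,\mu^s_{[z]},\qquad s=t-|z|+1 .
\end{equation}
Let $Y$ be the rate one walk on this ball. At every vertex $z$, stop it at rate $1/\beta$ with payoff $y_{\pi(z)}$. If $|z|=t$, also stop it at rate $K^0_{[c]}/\beta$ with payoff $\mu^0_{[c]}$, for each child $c$ of $z$ in the cover. Then $f(z)$ is the expected payoff from $z$. Furthermore, $g_i=\pr_i(Z_\zeta=\mathrm{root})$ and
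\begin{equation}\label{eq:sandwich}
p_i(t+1)\le e_i(t)\le p_i(t).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:update}), $a(1-K/\beta)=K$. Hence, for $1\le|z|\le t$,
\begin{align*}
\beta\big(f(z)-f(z^-)\big)&=K^s_{[z]}\big(\mu^s_{[z]}-f(z^-)\big)=a^s_{[z]}\big(\mu^s_{[z]}-f(z)\big)\\
&=y_{\pi(z)}-f(z)+\sum_{c:\,c^-=z}K^{s-1}_{[c]}\big(\mu^{s-1}_{[c]}-f(z)\big).
\end{align*}
At the root the last line is zero, by the definition of $x_i^t$. If $|z|<t$, the term indexed by $c$ equals $\beta(f(c)-f(z))$. These are the first step equations for the expected payoff. They are strictly diagonally dominant, so their solution is unique.

Now take $K^0=0$, replace the data on the tree by the indicator of the root, and replace every $\mu$ by zero. The same computation shows that $(1+\sum_uK^t_{ui})^{-1}$ is the probability that $Y$ stops at the root. We can couple $Y$ and $Z$ to agree until time $\theta_t\wedge\zeta$. Since $p_i(t)\to0$, this identifies $g_i$.

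The same coupling gives $e_i(t)\le p_i(t)$, because all payoffs lie in $[0,1]$. For the other inequality take
\begin{equation}\label{eq:worst}
y=0,\qquad K^0_{ij}=\beta,\qquad\mu^0_{ij}=1\quad\text{for all }ij.
\end{equation}
The additional stopping then acts as a jump to depth $t+1$. So $x_i^t=p_i(t+1)$, while $x^\beta=0$.
\end{proof}

\begin{lemma}\label{lem:depth}
We have $\E_i|Z_\zeta|=\ell_i$ and $g_i\le\beta^{-1/2}$.
\end{lemma}

\begin{proof}
Applied to the depth, $\A$ gives $d_{\pi(z)}-2+2\cdot\one\{z=\mathrm{root}\}$. Dynkin's formula reads $\E\,\psi(Z_\zeta)-\psi(Z_0)=\beta\,\E\,(\A\psi)(Z_\zeta)$ for Lipschitz $\psi$. This proves the first claim.

The function $\gamma(z)=\pr_i(Z_\zeta=z)$ satisfies $\gamma-\beta\A\gamma=\one_{\mathrm{root}}$. Multiplying by $\gamma$ and summing gives
\[
g_i=\sum_z\gamma(z)^2+\beta\sum_{z\ne\mathrm{root}}\big(\gamma(z)-\gamma(z^-)\big)^2 .
\]
Keep only an infinite ray from the root, with values $\gamma_0=g_i,\gamma_1,\gamma_2,\ldots$ tending to zero. Then
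\[
g_i\ge\sum_{k\ge0}\Big(\frac{(\gamma_k+\gamma_{k+1})^2}4+\beta(\gamma_k-\gamma_{k+1})^2\Big)
\ge\sqrt\beta\sum_{k\ge0}(\gamma_k^2-\gamma_{k+1}^2)=\sqrt\beta\,g_i^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The claims about $\Lambda$ and $g_i$ follow from the two lemmas. Let $p(t)=\max_ip_i(t)$. To reach depth $t+s$, the walk must reach depth $t$ and then move to distance $s$ from that point. Since $\zeta$ is memoryless, $p(t+s)\le p(t)p(s)$.

Condition on $\theta_t<\zeta$. By Lemma~\ref{lem:depth} and Markov's inequality, $Z_\zeta$ is within distance $2\Lambda$ of $Z_{\theta_t}$ with probability at least $1/2$. Therefore, for $t\ge6\Lambda$,
\[
p_i(t)\le2\,\pr_i\big(|Z_\zeta|\ge t-2\Lambda\big)\le\frac{2\Lambda}{t-2\Lambda}\le\frac12 .
\]
Submultiplicativity and (\ref{eq:sandwich}) give the upper bound.

Conversely, suppose $\max_ie_i(t)\le1/2$. Then $p(t+1)\le1/2$, and so
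\[
\Lambda\le\sum_{s\ge1}p(s)\le\sum_{s\ge0}2^{-\lfloor s/(t+1)\rfloor}=2(t+1).\qedhere
\]
\end{proof}

Since $H$ preserves averages, the average of $\ell_i$ lies between $\beta v$ and $\beta v+2\sqrt\beta$. This leads to bounds on the root mean square error in terms of the average degree.

\begin{theorem}\label{thm:avg}
Let $r=\lceil\sqrt{2\beta}\rceil$ and $t\ge1$.
\begin{enumerate}
\item[(a)] We have $\|e(t+r)\|^2\le(2\beta v+4\sqrt\beta)/t$. If $t+1\le\beta v/2$, then the instance (\ref{eq:worst}) satisfies $\|x^t-x^\beta\|\ge v^2/(12\Delta^2)$.
\item[(b)] Let $0<\epsilon<1$ and $\beta=1/(\epsilon\lambda)$. For all data and initial messages, $x^t$ is $\epsilon$-accurate whenever
\[
t\ge\frac{72(\bar d-2)}{\lambda\epsilon^2}+\frac{32}{\sqrt{\lambda\epsilon^3}}+2 .
\]
\end{enumerate}
\end{theorem}

Consider graphs of bounded degree and let $\beta\to\infty$. The Jacobi iteration for $(I+\beta L)x=y$ has a nonnegative iteration matrix with row sums $\beta d_i/(1+\beta d_i)$. From the worst start it therefore needs $\Theta(\beta)$ steps to approximate $x^\beta$ to a fixed accuracy. By part (a), CP reaches every fixed accuracy in $o(\beta)$ steps if and only if $\bar d\to2$.

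\begin{proof}[Proof of Theorem \ref{thm:avg}]
Let $z_0,\ldots,z_r$ be a path in the tree. Put $\psi(z)=1+k(k+1)/(2\beta)$, where $z_k$ is the point of the path closest to $z$. Then $\A\psi=1/\beta$ at $z_0,\ldots,z_{r-1}$, and $\A\psi=0$ off the path. Hence $e^{-s/\beta}\psi(Z_s)$ is a supermartingale until $z_r$ is hit. It follows that a walk from $z_0$ hits $z_r$ before time $\zeta$ with probability at most $1/\psi(z_r)\le1/2$.

So a walk that reaches depth $t+r$ before time $\zeta$ ends at depth greater than $t$ with conditional probability at least $1/2$. Thus
\begin{equation}\label{eq:markov}
e_i(t+r)\le p_i(t+r)\le\min\{1,\,2\ell_i/t\}.
\end{equation}
Using $e_i^2\le e_i$ and averaging over $i$ gives the first claim of (a).

For the second claim, start the walk at a uniformly random node. Then $\E|Z_\zeta|\ge\beta v$. The number of jumps is dominated by a Poisson variable with mean $\Delta\zeta$. The hypothesis forces $\Delta\beta\ge1$, so
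\[
\E|Z_\zeta|^2\le\Delta\beta+2\Delta^2\beta^2\le3\Delta^2\beta^2 .
\]
By the Paley--Zygmund inequality, the average of $x^t_i=p_i(t+1)$ is at least $v^2/(12\Delta^2)$.

For (b) we use the \emph{core} of $\G$, the subgraph left after repeatedly deleting nodes of degree one. Let $h_i$ be the distance from $i$ to the core. On the core let $\kappa_i$ be the core degree of $i$ minus two, and elsewhere let $\kappa_i=0$. The graph consists of its core with trees attached, and so
\[
\kappa\ge0,\qquad\langle\kappa,\one\rangle=v,\qquad d-2\cdot\one=\kappa-Lh,\qquad\langle h,Lh\rangle\le1 .
\]
Put $F=\beta H\kappa\ge0$. Then $\ell=F-\beta HLh+2\beta g$. Since $u/(1+u)^2\le1/4$ for $u\ge0$, the spectral theorem gives
\[
\|\beta HLh\|^2\le\frac\beta4\langle h,Lh\rangle\le\frac\beta4 .
\]
With $\phi_i=\min\{1,2F_i/t\}$, inequality (\ref{eq:markov}) now yields $\|e(t+r)\|\le\|\phi\|+5\sqrt\beta/t$.

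The mean of $\phi$ is at most $2\beta v/t$. To bound its variance, note that
\[
(\phi_i-\phi_j)^2\le\frac2t(\phi_i-\phi_j)(F_i-F_j)\qquad\text{and}\qquad LF=\kappa-F/\beta\le\kappa .
\]
Hence $\langle\phi,L\phi\rangle\le\frac2t\langle\phi,LF\rangle\le2v/t$, and the variance is at most $2v/(\lambda t)$. Altogether,
\[
\|e(t+r)\|\le\frac{2\beta v}t+\sqrt{\frac{2v}{\lambda t}}+\frac{5\sqrt\beta}t .
\]
For $\beta=1/(\epsilon\lambda)$, each term is at most $\epsilon/6$ once $t\ge72v/(\lambda\epsilon^2)+30/\sqrt{\lambda\epsilon^3}$. Also $r\le1+2/\sqrt{\lambda\epsilon^3}$, and $\|x^\beta-\bar y\one\|\le\epsilon/2$ by (\ref{eq:bias}). This proves (b).
\end{proof}

\section{CP with the Standard Initialization}\label{sec:std}
The lower bounds above use initial messages unrelated to the data. We now take the initialization of~\cite{MVR}, namely $\mu^0_{ij}=y_i$ and $K^0_{ij}=k_0\ge0$. We also allow $\beta=\infty$. Let $T_\epsilon(\beta)$ be the least $T$ such that $x^t$ is $\epsilon$-accurate for all $t\ge T$ and all $y\in[0,1]^n$. Put $T_\epsilon=\inf_{0<\beta\le\infty}T_\epsilon(\beta)$.

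\begin{theorem}\label{thm:exact}
Fix $k_0\ge0$ and a non-regular graph $\G$ with $\bar d>2$. As $\epsilon\to0$,
\[
T_\epsilon=(1+o(1))\,(\bar d-2)\,\frac\tau\epsilon\,\log\frac1\epsilon .
\]
\end{theorem}

Both hypotheses on $\G$ are needed. If $\bar d=2$, then $\beta H(d-2\cdot\one)$ stays bounded as $\beta\to\infty$, and Theorem~\ref{thm:sharp} gives $T_\epsilon=O(\epsilon^{-1/2}\log(1/\epsilon))$.

Suppose next that $\G$ is regular of degree at least three and is not bipartite. Its non-backtracking walk approaches the uniform distribution geometrically~\cite{ABLS}. With $\beta=\infty$, the estimate $x^t$ averages the data over such walks, and those shorter than $t/2$ have exponentially small total weight. So $T_\epsilon=O(\log(1/\epsilon))$. By the theorem, adding a single edge to such a graph raises this to order $\epsilon^{-1}\log(1/\epsilon)$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
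Fix $\eta\in(0,1)$. Constants may depend on $\G$, $k_0$ and $\eta$.

\medskip\noindent\emph{Step 1: the speed of the walk, and the upper bound.}
Fix a ray from the root of the cover. Let $\chi$ vanish at the root and decrease by one along every edge directed toward the end of this ray. Then $\A\chi=d\circ\pi-2$. Consequently
\[
\chi(Z_s)+(L^+d)(X_s)-vs
\]
is a martingale with bounded jumps and bounded jump rate. By Doob's inequality, the variable $W=\max_{s\le S}|\chi(Z_s)-vs|$ satisfies $\E W^2=O(S)$ for $S\ge1$.

Suppose that the path from the root to $Z_s$ follows the ray for exactly $j$ steps. Then $|Z_s|=\chi(Z_s)+2j$. The walk has visited the $j$th vertex of the ray, where $\chi=-j$, so $j\le W$ for $s\le S$. Thus $\max_{s\le S}\big||Z_s|-vs\big|\le3W$. For each fixed $c>0$ we obtain
\begin{equation}\label{eq:lln}
\pr_i\Big(\max_{s\le S}\big||Z_s|-vs\big|\ge cS\Big)=O(1/S).
\end{equation}

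Take $\beta=(1+\eta)\tau/\epsilon$ and $S=(1+\eta)\beta\log(1/\epsilon)$. For $t\ge(1+\eta)vS$,
\[
e_i(t)\le\pr(\zeta>S)+\pr_i(\theta_t\le S)\le\epsilon^{1+\eta}+O(1/S)=o(\epsilon).
\]
Together with (\ref{eq:bias}), this gives $T_\epsilon\le(1+\eta)^3v\tau\epsilon^{-1}\log(1/\epsilon)+1$ for small $\epsilon$.

For later use, apply (\ref{eq:lln}) with $S=(1+\eta)k/v$. For all large $k$ and all finite $\beta$,
\begin{equation}\label{eq:survive}
p_i(k)\ge\frac12\exp\Big(-\frac{(1+\eta)k}{v\beta}\Big).
\end{equation}

\medskip\noindent\emph{Step 2: with $\beta=\infty$ the messages settle at a wrong value.}
Call $ui$ a predecessor of $ij$ if $u\ne j$. Let $B$ be the matrix on directed core edges with $B_{ee'}=1$ if $e'$ is a predecessor of $e$, and $B_{ee'}=0$ otherwise. The core is connected, has minimum degree at least two, and is not a cycle. For such a graph $B$ is irreducible~\cite{OW}. Its Perron root $\rho$ exceeds one, since all row sums are at least one and some are larger.

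Let $q$ be the period of $B$. Index its cyclic classes $\C_s$ modulo $q$, so that the core predecessors of edges in $\C_s$ lie in $\C_{s-1}$. Fix a node $o$ of core degree at least three. Any two core edges entering $o$ have a common successor in the core. So they all lie in one class, which we call $\C_0$.

Let $\beta=\infty$. Messages sent toward the core from the attached trees are constant from time $n$ on. From then on, the core vectors $(K^s_e)$ and $(K^s_e\mu^s_e)$ each satisfy a recursion $u^{s+q}=B^qu^s+c$ with a constant vector $c\ge0$. By the Perron--Frobenius theorem, $(B/\rho)^{qk}$ tends to a block diagonal matrix $\Pi$, with one positive rank one block for each class. Therefore
\[
\rho^{-qk}u^{s+qk}\longrightarrow\Pi\Big(u^s+\frac c{\rho^q-1}\Big)\qquad(k\to\infty).
\]
Along each residue class of $t$ modulo $q$, the core precisions divided by $\rho^t$ thus have positive limits. Along the same times, all means $\mu^t_e$ with $e\in\C_0$ have a common limit, which is also the limit of $x^t_o$.

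We claim that this limit is not always $\bar y$. Let $A_s$ be the matrix counting non-backtracking walks of length $s$. Unrolling (\ref{eq:update}) shows that $x^t_o$ is the average of $y$ with weights proportional to the row vector
\[
w_t=\sum_{s=0}^tA_s(o,\cdot)+k_0A_{t+1}(o,\cdot),
\]
whose entries sum to $1+\sum_uK^t_{uo}$. For $s\ge2$ we have $A_{s+1}=A_sA-A_{s-1}(D-I)$. Hence $w_{t+1}-w_tA+w_{t-1}(D-I)$ is the same vector for all $t\ge1$.

Suppose all limiting weight vectors were uniform. Then $\rho^{-t}w_t-c_t\one\to0$ for a positive periodic sequence $c_t$, and
\[
\rho c_{t+1}-d_jc_t+(d_j-1)c_{t-1}/\rho=0\qquad\text{for all }j\text{ and }t.
\]
Subtracting these equations for two nodes of different degrees gives $c_t=c_{t-1}/\rho$ for all $t$. This contradicts periodicity, and the claim follows.

So for some residue class, some node has limiting weight greater than $1/n$. From now on let $y$ be the indicator of that node, and write the limit as $\bar y+4b$ with $b>0$. In particular, $T_\epsilon(\infty)=\infty$ for small $\epsilon$. Choose $t_1\ge n$ in this residue class so large that
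\[
4n\sum_{s\ge t_1}2^{-s/n}\le b\qquad\text{and}\qquad\mu^{t_1}_e>\bar y+3b\quad\text{for all }e\in\C_0 .
\]
By continuity in $1/\beta$, the last inequality also holds for all large finite $\beta$.

\medskip\noindent\emph{Step 3: the wrong value persists.}
Let $\beta$ be large and finite, and let $R_s$ be the maximum of $1/K^s_e$ over core edges. For $s\ge1$, (\ref{eq:update}) gives $R_s\le2$ and $R_{s+1}\le R_s+1/\beta$.

Trace core predecessors back from any core edge, counting that edge as the first. For some $j\le n$, the $j$th edge has at least two core predecessors. The reciprocal precision of the first edge at time $s+n$ is then at most $j/\beta+R_{s+n-j}/2$. Hence $R_{s+n}\le R_s/2+n/\beta$, and
\begin{equation}\label{eq:R}
R_s\le4\cdot2^{-s/n}+2n/\beta .
\end{equation}

We now follow the smallest edge variable through time varying convex combinations, a device also used in~\cite{GM} for alternating minimization. For $s\ge n$, a message from an attached tree has precision at most the number of nodes behind it. So in the update of a core mean at time $s+1$, all terms other than core predecessors have total weight at most $nR_s$. Put $M=\lfloor\sqrt\beta\rfloor$. Summing these losses with (\ref{eq:R}) gives
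\begin{equation}\label{eq:persist}
\mu^s_e\ge\bar y+2b-\frac{2n^2(n+M)}\beta\ge\bar y+b
\qquad\text{for }t_1\le s\le t_1+n+M,\quad e\in\C_{s-t_1}.
\end{equation}

Take $t\equiv t_1\pmod q$ with $k=t-t_1+1\ge n+M$. Consider the function $f$ of Lemma~\ref{lem:walk} on the cover rooted at $o$. Let $|z|=k$, and let $z'$ be the last vertex on the path to $z$ that projects to the core. The path stays in the core up to $z'$. Fewer than $n$ edges separate $z'$ from $z$, and each has precision at most $n$. By (\ref{eq:f}), $|f(z)-f(z')|\le n^2/\beta$.

Next unroll (\ref{eq:f}) for $M$ steps from $z'$ toward the root. The edge at depth $j$ carries the time $s=t-j+1$ and lies in $\C_{1-j}=\C_{s-t_1}$. So (\ref{eq:persist}) applies to every mean encountered. By (\ref{eq:R}), all but $O(\log\beta)$ of these edges have $K^s_e\ge\beta/(3n)$. The weight left on the ancestor $M$ levels above $z'$ therefore tends to zero.

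We conclude that $f(z)\ge\bar y+b-o(1)$ as $\beta\to\infty$, uniformly in $t$ and $z$. Also $x^\beta=\bar y\one+O(1/\beta)$ by (\ref{eq:bias}). For large $\beta$, the strong Markov property at $\theta_k$ gives
\begin{equation}\label{eq:gap}
x^t_o-x^\beta_o=\E_o\big[\big(f(Z_{\theta_k})-x^\beta(X_{\theta_k})\big)\one\{\theta_k<\zeta\}\big]\ge\frac b2\,p_o(k).
\end{equation}

\medskip\noindent\emph{Step 4: the lower bound.}
Let $\epsilon$ be small and suppose $T_\epsilon(\beta)<\infty$. Then $\beta$ is finite by Step 2. Since $x^t\to x^\beta$, inequality (\ref{eq:bias}) gives $\beta\ge\tau/\epsilon-1/\lambda$. Let $t$ be the largest integer congruent to $t_1$ modulo $q$ that does not exceed $(1-\eta)v\beta\log(1/\epsilon)$. Step 3 applies to this $t$. By (\ref{eq:survive}) and (\ref{eq:gap}),
\[
x^t_o-\bar y\ge\frac b4\,\epsilon^{1-\eta^2}-O(\epsilon)>\sqrt n\,\epsilon .
\]
Thus $x^t$ is not $\epsilon$-accurate, and
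\[
T_\epsilon(\beta)\ge(1-\eta)\,v\Big(\frac\tau\epsilon-\frac1\lambda\Big)\log\frac1\epsilon-q .
\]
Since $\eta$ was arbitrary, the theorem follows.
\end{proof}

Theorem~\ref{thm:exact} concerns a fixed graph. Our last result gives lower bounds for growing graphs at fixed accuracy, by showing that CP changes slowly varying data only slowly.

\begin{theorem}\label{thm:slow}
Suppose $\delta\ge3$. Let $k_0\ge0$ and $t\ge1$.
\begin{enumerate}
\item[(a)] If $\G$ is regular, then for every $\beta\in(0,\infty]$ the vector $x^t$ has mean $\bar y$, and
\[
\langle y,y-x^t\rangle\le\frac{t+1}{\delta-2}\,\langle y,Ly\rangle .
\]
\item[(b)] In general, if $|y_i-y_j|\le\omega$ for all $i\sim j$, then for every $\beta<\infty$,
\[
\|x^t-y\|\le18\sqrt{\frac{t\,\langle y,Ly\rangle}{\delta-2}}+\omega\big(2\log_2(1+\beta)+5\big).
\]
\end{enumerate}
\end{theorem}

Part (a) is a short consequence of the standard recursion for non-backtracking walks; compare \cite{ABLS,BBG}. The diffusive behavior of these walks on lattices is also known~\cite{FH}. Part (b) needs a different argument, because without regularity $x^t$ need not be a polynomial in $L$ applied to $y$.

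\begin{proof}[Proof of Theorem \ref{thm:slow}]
(a) At each time all precisions are equal. Hence $x^t$ is a convex combination of $P_0y,\ldots,P_{t+1}y$, where $P_s$ is $A_s$ normalized to be stochastic. We have $P_0=I$, $P_1=I-L/\delta$, and
\[
(\delta-1)(P_s-P_{s+1})=(P_{s-1}-P_s)+LP_s\qquad(s\ge1).
\]
Each $P_s$ is a polynomial in $L$ with eigenvalues at most one, so $LP_s\preceq L$. By induction $P_s-P_{s+1}\preceq L/(\delta-2)$. Summing gives $I-P_s\preceq sL/(\delta-2)$, which proves the inequality. The mean is preserved because each $P_s$ is symmetric and stochastic.

(b) We use the walk $Y$ of Lemma~\ref{lem:walk}, coupled with $Z$ until $\sigma=\theta_t\wedge\zeta$. We bound the change in $y$ before and after $\sigma$.

The depth has drift at least $\delta-2$. So from any vertex of the ball, $\theta_t$ has mean at most $t/(\delta-2)$. With $S=2t/(\delta-2)$ this gives $\pr_i(\theta_t>kS)\le2^{-k}$. Let $U_k=\max_{u\le S}|y(X_{kS+u})-y(X_{kS})|$. By the Cauchy--Schwarz inequality,
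\begin{equation}\label{eq:blocks}
\E_i|y(X_\sigma)-y_i|\le\sum_{k\ge0}\E_i\big[\one\{\theta_t>kS\}U_k\big]\le\sum_{k\ge0}2^{-k/2}\big(\E_iU_k^2\big)^{1/2}.
\end{equation}

From a uniform start, $X$ is stationary and reversible, and we can use the decomposition of Lyons and Zheng~\cite{LZ}. Let
\[
J_u=y(X_u)-y(X_0)+\int_0^u(Ly)(X_s)\,ds,
\]
and let $\widehat J$ be the same process for the path reversed on $[0,S]$. Both are martingales with second moment $2S\langle y,Ly\rangle$ at time $S$, and
\[
2\big(y(X_u)-y(X_0)\big)=J_u-\widehat J_S+\widehat J_{S-u}.
\]
Doob's inequality gives $(\E U_k^2)^{1/2}\le\frac52\sqrt{2S\langle y,Ly\rangle}$. Since $5/(1-2^{-1/2})<18$, the norm over $i$ of (\ref{eq:blocks}) is at most $18\sqrt{t\langle y,Ly\rangle/(\delta-2)}$.

Now suppose $\theta_t<\zeta$. Let $Q$ be the largest value of $t-|Y|$ from time $\theta_t$ until $Y$ is stopped. The generator of $Y$ applied to $2^{t-|z|}$ is at most zero for $|z|<t$, because $\delta\ge3$. For $|z|=t$ it equals one. The remaining lifetime has mean at most $\beta$, so optional stopping gives $\pr(Q\ge j)\le(1+\beta)2^{-j}$. Hence $\E Q\le\log_2(1+\beta)+2$.

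The walk stops within distance $2Q$ of $Z_{\theta_t}$. Its payoff is the value of $y$ at the stopping point or at a neighbor. So the payoff differs from $y(X_\sigma)$ by at most $\omega(2Q+1)$. Taking expectations completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
Throughout this section $\epsilon\le1/6$ is fixed.

\paragraph{Tori.}
Let $\G$ be the torus of fixed dimension $k\ge2$ and large side length $N$, so $n=N^k$ and $\lambda=2-2\cos(2\pi/N)$. Take $y_i=\frac12(1+\cos(2\pi i_1/N))$. Then $y-\bar y\one$ is an eigenvector of $L$ with eigenvalue $\lambda$ and norm $1/\sqrt8$. Theorem~\ref{thm:slow}(a) gives
\[
\|x^t-\bar y\one\|\ge\frac1{\sqrt8}\Big(1-\frac{(t+1)\lambda}{2k-2}\Big).
\]
This exceeds $1/6$ whenever $t+1\le(k-1)N^2/(4\pi^2)$, for all $\beta$ and $k_0$. Theorem~\ref{thm:avg}(b) gives a matching upper bound, so $T_\epsilon=\Theta(n^{2/k})$. The conjectured scale $n^{(2k-1)/k^2}$ is therefore not attained for any $k\ge2$.

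\paragraph{Networks of large extent.}
Suppose $\delta\ge3$, and that $\G$ contains two sets $V_1,V_2$ of at least $n/4$ nodes each, at distance $N$ from each other. Take $y_i=\min\{1,\mathrm{dist}(i,V_1)/N\}$. Then $\omega=1/N$, $\langle y,Ly\rangle\le\bar d/(2N^2)$ and $\|y-\bar y\one\|\ge1/\sqrt8$. By Theorem~\ref{thm:slow}(b),
\[
T_\epsilon(\beta)=\Omega\Big(\frac{\delta-2}{\bar d}\,N^2\Big)\qquad\text{whenever}\quad2\log_2(1+\beta)+5\le N/12 .
\]
So when the degrees are comparable, CP is diffusive for every $\beta$ short of exponential in $N$.

\paragraph{Subdivided graphs.}
Take a $3$-regular graph with Laplacian gap $\lambda_0$, and replace each edge by a path of $m$ edges. Then $\bar d-2=\Theta(1/m)$ and $\lambda=\Theta(\lambda_0/m^2)$. The bounds on $\lambda$ follow from the Cauchy--Schwarz inequality along each path and from linear interpolation of an eigenvector. Theorem~\ref{thm:avg}(b) gives $T_\epsilon=O(m/\lambda_0)$, which is smaller than the diffusive scale $1/\lambda$ by a factor of order $m$.

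\medskip
Two questions remain. We have not determined the time to reach a fixed accuracy from the standard initialization on every growing family of non-regular graphs. In particular, Theorem~\ref{thm:slow}(b) says nothing when $\beta$ is exponentially large. It would also be useful to find a formula as explicit as (\ref{eq:ell}) for unequal edge weights.

\begin{thebibliography}{99}

\bibitem{BGPS}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
Randomized gossip algorithms.
{\em IEEE Transactions on Information Theory}, 52(6), 2006.

\bibitem{MVR}
C.~C. Moallemi and B.~Van Roy.
Consensus propagation.
{\em IEEE Transactions on Information Theory}, 52(11), 2006. arXiv:cs/0603078. Preliminary version in {\em NIPS}, 2005.

\bibitem{WF}
Y.~Weiss and W.~T. Freeman.
Correctness of belief propagation in Gaussian graphical models of arbitrary topology.
{\em Neural Computation}, 13(10), 2001.

\bibitem{MJW}
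D.~M. Malioutov, J.~K. Johnson, and A.~S. Willsky.
Walk-sums and belief propagation in Gaussian graphical models.
{\em Journal of Machine Learning Research}, 7, 2006.

\bibitem{MVR2}
C.~C. Moallemi and B.~Van Roy.
Convergence of min-sum message-passing for convex optimization.
{\em IEEE Transactions on Information Theory}, 56(4), 2010.

\bibitem{RT19}
P.~Rebeschini and S.~Tatikonda.
A new approach to Laplacian solvers and flow problems.
{\em Journal of Machine Learning Research}, 20, 2019.

\bibitem{RT17}
P.~Rebeschini and S.~Tatikonda.
Accelerated consensus via min-sum splitting.
In {\em Advances in Neural Information Processing Systems}, 2017.

\bibitem{BBG}
R.~Berthier, F.~Bach, and P.~Gaillard.
Accelerated gossip in networks of given dimension using Jacobi polynomial iterations.
{\em SIAM Journal on Mathematics of Data Science}, 2(1), 2020.

\bibitem{Hag}
O.~H\"aggstr\"om.
Infinite clusters in dependent automorphism invariant percolation on trees.
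{\em Annals of Probability}, 25(3), 1997.

\bibitem{AL}
D.~Aldous and R.~Lyons.
Processes on unimodular random networks.
{\em Electronic Journal of Probability}, 12, 2007.

\bibitem{ABLS}
N.~Alon, I.~Benjamini, E.~Lubetzky, and S.~Sodin.
Non-backtracking random walks mix faster.
{\em Communications in Contemporary Mathematics}, 9(4), 2007.

\bibitem{OW}
R.~Ortner and W.~Woess.
Non-backtracking random walks and cogrowth of graphs.
{\em Canadian Journal of Mathematics}, 59(4), 2007.

\bibitem{GM}
D.~Gamarnik and S.~Misra.
A note on alternating minimization algorithm for the matrix completion problem.
arXiv:1602.02164, 2016.

\bibitem{FH}
R.~Fitzner and R.~van der Hofstad.
Non-backtracking random walk.
{\em Journal of Statistical Physics}, 150, 2013.

\bibitem{LZ}
T.~J. Lyons and W.~Zheng.
A crossing estimate for the canonical process on a Dirichlet space and a tightness result.
{\em Ast\'erisque}, 157--158, 1988.

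\end{thebibliography}
\end{document}
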